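# SHARP CONVERGENCE RATES OF THE BOX-CONSTRAINED DIFFERENTIABLE PENALTY METHOD FOR $P_0$ AND $P_*$ COMPLEMENTARITY PROBLEMS WITH AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Hu and Yang proved that, for a uniform $\xi$-$P$-function, the exact roots of their box-constrained penalized equations lie within $\mathcal O(\rho^{p/\xi})$ of the solution of the complementarity problem. Their assumptions force $\xi=2$. We obtain the optimal order $\rho^p$ for every continuously differentiable $P_0$-function with a nonempty bounded solution set and a Lipschitzian error bound. We then pass from exact roots to stationary points of the least squares problem that the method actually minimizes. Suppose that the error bound holds and that the function has the $P_*$ property on bounded sets. Then all stationary points in a bounded set have error $\mathcal O(\rho^{p/2})$. The order improves to $\rho^{2p/3}$ if the problem is linear or has a unique solution, and to $\rho^p$ if it has a strictly complementary solution. All three exponents are sharp. If, in addition, the function is twice continuously differentiable and the solution is unique and strongly regular, then for small $\rho$ every local minimizer in a bounded set is an exact root.

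**Key words.** nonlinear complementarity problem, differentiable penalty method, convergence rate, stationary point, $P_*$-function, error bound

**AMS subject classifications.** 90C33, 65K15, 49M30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. In the sign convention of [16], the nonlinear complementarity problem NCP$(F)$ asks for a vector $x$ with

$$x\le 0,\qquad F(x)\le 0,\qquad x^TF(x)=0. \tag{1.1}$$

Its solution set is denoted by $X^*$. We put $\mathcal J=\{1,\dots,n\}$, $\Omega=\{x\mid x\le0\}$ and $[t]_\pm=\max\{\pm t,0\}$. Norms and distances refer to the maximum norm unless indicated otherwise.

Power penalty methods approximate (1.1) by equations that depend on a parameter $\rho>0$ and a fixed power $p\ge1$. For the equation $\rho F(x)+[x]_+^{1/p}=0$, Wang and Yang [20] treated linear problems, and Huang and Wang [8] proved the rate $\mathcal O(\rho^{p/\xi})$ for $\xi$-monotone functions. To avoid the non-Lipschitz term, Tian, Hu and Yang [16] introduced the system

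$$\mathcal F_i(x,\rho):=\rho x_iF_i(x)+[F_i(x)]_+^{q}=0\quad(i\in\mathcal J),\qquad x\in\Omega, \tag{1.2}$$

where $q=1+1/p$. We call its solutions *roots*. Their main result [16, Theorem 2.17] bounds the error of every root by $C\rho^{p/\xi}$ when $F$ is a uniform $\xi$-$P$-function with $\xi\in(1,2]$. Only $\xi=2$ can occur (Proposition 2.4), so this bound is $C\rho^{p/2}$.

Later work treats implicit complementarity problems under a uniform $\xi$-$P$ assumption [17] and second-order cone problems under a uniform Cartesian assumption [12]. For the non-Lipschitz penalty, a higher rate is known for Lipschitz, strongly monotone functions [21], and [16, Corollary 2.19] states the order $\rho^p$ for $P$-matrices. The order $\rho^p$ for the roots of (1.2) is therefore to be expected under a uniform $P$ assumption.

The algorithm of [16], however, does not solve (1.2) directly. It applies a trust-region method to the nonconvex problem

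$$\min_{x\in\Omega}\ \Psi(x,\rho):=\frac12\sum_{i\in\mathcal J}\mathcal F_i(x,\rho)^2, \tag{1.3}$$

and such a method delivers approximate stationary points. For several classical merit functions, a sign argument shows that stationary points are solutions under suitable conditions on the Jacobian [3, 4, 11]. That argument fails for (1.3), which can have stationary points that are not roots even when $F$ is affine and strongly monotone (Example 4.1). The result on local minimizers in [16, Theorem 3.3] assumes $F(x)\le0$, a condition violated by every root outside $X^*$. To our knowledge, no convergence rate has been proved for the stationary points of (1.3).

In this paper we improve [16, Theorem 2.17] in its hypothesis, its exponent and the set of points it covers. Under a Lipschitzian error bound on bounded sets, we prove the following.

- **Roots** (Theorem 2.7). The error is $\mathcal O(\rho^p)$ if $F$ is a $P_0$-function and $X^*$ is nonempty and bounded. This order is attained whenever $0\notin X^*$. The upper bound also holds for every solvable linear problem with a sufficient matrix.
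- **Stationary points** (Theorem 3.4, the main result). Let $F$ have the $P_*$ property on bounded sets. In any bounded set, exact and sufficiently accurate stationary points have error $\mathcal O(\rho^{p/2})$. The error is $\mathcal O(\rho^{2p/3})$ if $F$ is affine or the solution is unique, and $\mathcal O(\rho^p)$ if some solution is strictly complementary. None of these exponents can be increased.
- **Local minimizers** (Theorem 3.5). Suppose also that $F$ is $C^2$ and that the solution is unique and strongly regular. For small $\rho$, each stationary point in a bounded set is a root or has a feasible direction of negative curvature.

A uniform $\xi$-$P$-function has the $P_*$ property on bounded sets, satisfies the error bound, and has a unique, strongly regular solution. Under the hypothesis of [16], our rate for bounded stationary points is thus better than the rate proved there for exact roots.

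Section 2 introduces the function classes and treats roots. Section 3 analyzes problem (1.3). Section 4 gives the examples that establish sharpness.

## 2. Box-Constrained Penalized Equations

We first describe the assumptions and then determine the convergence rate of the roots. Unless stated otherwise, $C$ denotes a positive constant that may depend on $F$, $n$, $p$ and a given bounded set, but not on $x$ or $\rho$. Its value may change from line to line. We write

$$\varepsilon:=\rho^p .$$

### 2.1. Locally $P_*$-functions

For $x,y\in\mathbb R^n$, let

$$\Delta_i(x,y):=(x_i-y_i)(F_i(x)-F_i(y)).$$

**Definition 2.1** ([6, 16]). *The function $F$ is*

- *a $P_0$-function if, whenever $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $\Delta_i(x,y)\ge0$;*
- *a $P$-function if $\max_i\Delta_i(x,y)>0$ whenever $x\ne y$;*
- *a uniform $\xi$-$P$-function, with $\xi\in(1,2]$, if $\max_i\Delta_i(x,y)\ge a\|x-y\|^\xi$ for some $a>0$ and all $x,y$.*

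Two solutions $x,y$ of (1.1) satisfy $\Delta_i(x,y)\le0$ for all $i$. Hence a $P$-function admits at most one solution.

**Definition 2.2.** *The function $F$ is a $P_*$-function on a set $D$, with constant $\kappa\ge0$, if*

$$\max_i[\Delta_i(x,y)]_-\le\kappa\max_i[\Delta_i(x,y)]_+\qquad\forall\,x,y\in D. \tag{2.1}$$

*It is a locally $P_*$-function if this holds on every bounded set $D$, with $\kappa$ depending on $D$. A matrix $A$ is a $P_*$-matrix with constant $\kappa$ if $x\mapsto Ax$ satisfies (2.1) on $\mathbb R^n$.*

Up to the value of the constant, this is the $P_*$ property of Kojima et al. [9]; see [22] for nonlinear maps. A locally $P_*$-function is clearly a $P_0$-function. Setting $y=x+td$ in (2.1), dividing by $t^2$ and letting $t\to0$ shows that its Jacobians $\nabla F(x)$ are $P_*$-matrices, with a common constant on each bounded set.

A matrix $A$ is *sufficient* [3] if, for both $M=A$ and $M=A^T$, the inequalities $d_i(Md)_i\le0$ for all $i$ force all these products to vanish.

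The natural residual of (1.1) is

$$r(x):=\|\max\{x,F(x)\}\|,$$

where the maximum is componentwise. It is Lipschitz on bounded sets and vanishes exactly on $X^*$.

**Definition 2.3.** *Problem (1.1) satisfies the error bound if $X^*\neq\emptyset$ and, for every bounded set $B$, there is $\tau>0$ with*

$$\operatorname{dist}(x,X^*)\le\tau\,r(x)\qquad\forall\,x\in B\cap\Omega. \tag{2.2}$$

For $x^*\in X^*$ we use the index sets

$$\alpha=\{i\mid x_i^*<0\},\qquad\beta=\{i\mid x_i^*=F_i(x^*)=0\},\qquad\gamma=\{i\mid F_i(x^*)<0\}.$$

The solution is *strictly complementary* if $\beta=\emptyset$. With $A=\nabla F(x^*)$, it is *strongly regular* [14] if $A_{\alpha\alpha}$ is nonsingular and $A_{\beta\beta}-A_{\beta\alpha}A_{\alpha\alpha}^{-1}A_{\alpha\beta}$ is a $P$-matrix.

The next proposition collects standard facts that show the scope of these assumptions.

**Proposition 2.4.**

*(a) Let $F$ be a uniform $\xi$-$P$-function. Then $\xi=2$, $F$ is a locally $P_*$-function, the error bound holds, and (1.1) has a unique solution, which is strongly regular. If $F$ is also globally Lipschitz, it is a $P_*$-function on $\mathbb R^n$.*

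*(b) Monotone functions, and affine functions with a sufficient matrix, are $P_*$-functions on $\mathbb R^n$.*

*(c) If $F$ is affine and $X^*\ne\emptyset$, there are $\tau,\delta>0$ such that $\operatorname{dist}(x,X^*)\le\tau r(x)$ whenever $r(x)\le\delta$. In particular, the error bound holds.*

*Proof.* (a) On a ball where $F$ has Lipschitz constant $L$,

$$a\|x-y\|^\xi\le\max_i\Delta_i(x,y)\le\max_i|\Delta_i(x,y)|\le L\|x-y\|^2 .$$

Letting $y\to x$ gives $\xi=2$, and then (2.1) holds with $\kappa=L/a$.

A unique solution $x^*$ exists by [16, Proposition 2.12]. Differentiation gives $\max_i d_i(\nabla F(x^*)d)_i\ge a\|d\|^2$, so $\nabla F(x^*)$ is a $P$-matrix. Principal submatrices and Schur complements of $P$-matrices are $P$-matrices [2], so $x^*$ is strongly regular.

Put $h=\max\{x,F(x)\}$. The vectors $x-h$ and $F(x)-h$ are nonpositive and complementary, so

$$(x_i-h_i-x_i^*)(F_i(x)-h_i-F_i(x^*))\le0 .$$

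On a ball containing $x$ and $x^*$, this yields $a\|x-x^*\|^2\le(1+L)\|h\|\,\|x-x^*\|$, which proves (2.2).

(b) If $\sum_i\Delta_i\ge0$, then (2.1) holds with $\kappa=n$. That every sufficient matrix is a $P_*$-matrix is Väliaho's theorem [18].

(c) The inverse of the piecewise affine map $x\mapsto\max\{x,F(x)\}$ is a polyhedral multifunction, so it is upper Lipschitz at $0$ by Robinson's theorem [15]. This is the first claim. The second follows because $\operatorname{dist}(\cdot,X^*)$ is bounded on bounded sets. ∎

Stationarity involves the transposed Jacobian. The invariance of the $P_*$ property under transposition is known; see [19]. We include a short proof of the form we need.

**Lemma 2.5.** *Let $A$ be a $P_*$-matrix with constant $\kappa$, and put $\kappa'=2n^2(2+\kappa)$. Then*

$$\max_i|w_i(A^Tw)_i|\le\kappa'\max_i[w_i(A^Tw)_i]_+\qquad\forall\,w\in\mathbb R^n.$$

*Proof.* Let $D$ be a positive diagonal matrix. Then $DAD$ is a $P_*$-matrix with constant $\kappa$. Given $z$, put $h=z+DADz$ and $\pi_i=z_i(DADz)_i$. Since $\pi_i=z_i(h_i-z_i)\le\|h\|^2/4$, we have $-\pi_i\le\kappa\|h\|^2/4$. Therefore

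$$z_i^2\le h_i^2-2\pi_i\le L^2\|h\|^2,\qquad L:=(1+\kappa/2)^{1/2}.$$

Thus $I+DAD$ is invertible and $\|(I+DAD)^{-1}\|_\infty\le L$. By transposition, $\|(I+DA^TD)^{-1}\|_1\le L$. With $y=A^Tw$, this gives

$$\|D^{-1}w\|_1\le L\|D^{-1}w+Dy\|_1 .$$

Take $D_{ii}=\big((|w_i|+t)/(|y_i|+t)\big)^{1/2}$ and let $t\downarrow0$. We obtain $\sum_i|w_iy_i|^{1/2}\le2L\sum_i[w_iy_i]_+^{1/2}$, and the claim follows. ∎

### 2.2. Convergence Rate of the Roots

For $I\subseteq\mathcal J$, define

$$F_i^I(x)=\begin{cases}F_i(x)-\varepsilon[x_i]_-^p,&i\in I,\\ F_i(x),&i\notin I.\end{cases}$$

Since $t\mapsto-[t]_-^p$ is nondecreasing, $F^I$ is a $P_0$-function whenever $F$ is.

**Lemma 2.6.** *A vector $x$ is a root of (1.2) if and only if it solves NCP$(F^I)$ for some $I\subseteq\mathcal J$. Every root satisfies $r(x)\le\varepsilon\|x\|^p$, with equality if $x$ solves NCP$(F^{\mathcal J})$.*

*Proof.* If $x_i=0$, the $i$-th equation of (1.2) says that $F_i(x)\le0$. If $x_i<0$, it says that $F_i(x)\in\{0,\varepsilon|x_i|^p\}$. Both assertions follow. ∎

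The roots therefore solve partially regularized problems. This lets us use the stability of bounded solution sets of $P_0$ problems, an idea due to Facchinei and Kanzow [5] and, in degree-theoretic form, to Ravindran and Gowda [13]. Put

$$E(\rho):=\sup\{\operatorname{dist}(x,X^*)\mid x\text{ is a root of (1.2)}\}.$$

**Theorem 2.7.** *The following estimates hold for all sufficiently small $\rho>0$.*

*(a) If $F$ is a $P_0$-function, $X^*$ is nonempty and bounded, and the error bound holds, then $E(\rho)\le C\rho^p$.*

*(b) If $F$ is a $P_0$-function, $X^*$ is nonempty and bounded, and $0\notin X^*$, then $E(\rho)\ge C^{-1}\rho^p$.*

*(c) If $F$ is affine with a sufficient matrix and $X^*$ is nonempty, possibly unbounded, then $E(\rho)\le C\rho^p$.*

*Proof.* For (a) and (b), let $U$ be an open ball centered at $0$ that contains $X^*$. Put $\delta=\min_{\partial U}r>0$ and fix $\bar x\in X^*$.

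For $t\in(0,1]$, the map $H_t(x)=(1-t)F(x)+t(x-\bar x)$ is a $P$-function, and $\bar x$ is the only solution of NCP$(H_t)$. Hence $\max\{x,H_t(x)\}$ has no zero on $\partial U$ for $t\in[0,1]$. At $t=1$ it equals $x-\bar x$. The Brouwer degree of $\max\{x,F(x)\}$ on $U$ at $0$ is therefore one. It follows that NCP$(H)$ has a solution in $U$ for every continuous $H$ with $\sup_{\overline U}\|H-F\|<\delta$.

Take $\rho$ so small that $\sup_{\overline U}\|F^I-F\|<\delta/2$ for all $I$.

(a) Let a root $\hat x$ solve NCP$(F^I)$. For $t>0$, the map $H(x)=F^I(x)+t(x-\hat x)$ is a $P$-function, and $\hat x$ is the only solution of NCP$(H)$. For small $t$ this problem has a solution in $U$. Thus every root lies in $U$, and Lemma 2.6 and (2.2) give the bound.

(b) Let $x\in U$ solve NCP$(F^{\mathcal J})$, and let $L$ be a Lipschitz constant of $r$ on $\overline U$. Then $0<r(0)\le\varepsilon\|x\|^p+L\|x\|$, so $\|x\|\ge r(0)/(2L)$ for small $\rho$. Consequently,

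$$\operatorname{dist}(x,X^*)\ge r(x)/L=\varepsilon\|x\|^p/L\ge C^{-1}\varepsilon .$$

(c) Fix $\bar x\in X^*$ and let $x$ be a root. We have $\Delta_i(x,\bar x)\le(x_i-\bar x_i)F_i(x)$. The right side is nonpositive if $F_i(x)\le0$, and it equals $\varepsilon|x_i|^p(|\bar x_i|-|x_i|)$ if $F_i(x)>0$. Thus $[\Delta_i(x,\bar x)]_+\le\varepsilon\|\bar x\|^{p+1}$ for all $i$. By (2.1),

$$|x_i|^p(|x_i|-|\bar x_i|)\le\kappa\|\bar x\|^{p+1}\qquad\text{whenever }F_i(x)>0 .$$

These coordinates of $x$ are therefore uniformly bounded, and they are the only ones that contribute to $r(x)$. Hence $r(x)\le C\varepsilon$, and Proposition 2.4(c) applies. ∎

## 3. Least Squares Problem

We now turn to problem (1.3). We first estimate the residuals at its stationary points, then prove the main rate theorem, and finally study local minimizers.

### 3.1. Stationary Points

**Definition 3.1.** *Let $S^\rho$ be the set of all $x\in\Omega$ for which some $\mu\ge0$ satisfies $\mu^Tx=0$ and*

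$$\|\rho^{-2}\nabla\Psi(x,\rho)+\mu\|\le\rho^{2p}.$$

*If the left side can be made zero, $x$ is a stationary point of (1.3).*

The set $S^\rho$ contains all stationary points, and hence all local minimizers and all roots.

For $x\in\Omega$, write $F_i=F_i(x)$ and $J=\nabla F(x)$, and define

$$s_i=\rho^{-1}[F_i]_+^{1/p},\qquad m_i=x_i+s_i,\qquad c_i=x_i+qs_i=m_i+s_i/p,$$

$$f_i=F_im_i,\qquad v_i=f_iF_i,\qquad w_i=f_ic_i .$$

Then $[F_i]_+=\varepsilon s_i^p$, $\mathcal F_i=\rho f_i$ and $\rho^{-2}\nabla\Psi=v+J^Tw$. Every $x\in S^\rho$ thus satisfies

$$v+J^Tw+\mu=\eta,\qquad\|\eta\|\le\varepsilon^2,\qquad\mu\ge0,\qquad\mu_ix_i=0\quad(i\in\mathcal J). \tag{3.1}$$

The definitions give two implications that we use repeatedly:

$$F_i\le0\ \Longrightarrow\ v_i=x_iF_i^2,\ \ w_i=x_i^2F_i;\qquad\quad m_i\ge0\ \Longrightarrow\ v_i\ge0,\ \ w_i\ge0 . \tag{3.2}$$

Since $x_i=0$ implies $m_i\ge0$, we always have $\mu_iw_i\ge0$.

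The classical sign argument requires $v_iw_i\ge0$ for all $i$. The next lemma rests on the observation that $v_i$ is of order $\varepsilon^2$ wherever this inequality fails.

**Lemma 3.2.** *Let $x\in S^\rho$, put $R=\max\{1,\|x\|\}$, and suppose that $J$ is a $P_*$-matrix with constant $\kappa$. Then*

$$|v_i|\le\varepsilon^2R^{2p+1}\qquad\text{for all }i\in\mathcal N:=\{i\mid v_iw_i<0\}. \tag{3.3}$$

*Moreover, there is a constant $C$, depending only on $n$, $p$ and $\kappa$, such that for all $i\in\mathcal J$,*

$$|v_iw_i|\le C\varepsilon^2R^{2p+1}\|w\|, \tag{3.4}$$

$$s_i\le CR,\qquad[F_i]_+\le C\varepsilon R^p,\qquad|x_iF_i|\le C\varepsilon R^{p+1}. \tag{3.5}$$

*Proof.* We have $v_iw_i=f_i^2F_ic_i$, and this is nonnegative if $F_i\le0$. So $i\in\mathcal N$ forces $F_i>0$ and $c_i<0$. Then $s_i<|x_i|\le R$ and $|m_i|\le R$, which gives (3.3).

Put $y=J^Tw$. By (3.1) and $\mu_iw_i\ge0$,

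$$w_iy_i\le\varepsilon^2|w_i|-v_iw_i . \tag{3.6}$$

Together with (3.3), this shows that $[w_iy_i]_+\le2\varepsilon^2R^{2p+1}\|w\|$. Lemma 2.5 then gives $|w_iy_i|\le2\kappa'\varepsilon^2R^{2p+1}\|w\|$ for every $i$. Inserting this in (3.6) proves (3.4) for $i\notin\mathcal N$. For $i\in\mathcal N$, (3.4) follows from (3.3).

If $s_i\ge2R$, then $c_i\ge m_i\ge s_i/2$, and hence

$$v_i\ge\tfrac12\varepsilon^2s_i^{2p+1},\qquad w_i\ge\tfrac14\varepsilon s_i^{p+2}. \tag{3.7}$$

Suppose that $w\ne0$, and choose $j$ with $|w_j|=\|w\|$. By (3.4), $|v_j|\le C\varepsilon^2R^{2p+1}$. The first inequality in (3.7) then gives $s_j\le CR$. Therefore

$$\|w\|^2=|v_j|\,|m_j|\,c_j^2\le C\varepsilon^2R^{2p+4}.$$

So $\|w\|\le C\varepsilon R^{p+2}$, which also holds if $w=0$.

The second inequality in (3.7) now gives $s_i\le CR$ for every $i$. This proves the first two bounds in (3.5), and also the third when $F_i>0$. When $F_i\le0$, (3.2) and (3.4) give

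$$|x_iF_i|^3=|v_iw_i|\le C\varepsilon^3R^{3p+3}.\qquad∎$$

For nonlinear problems we also need a dual consequence of the error bound. Its proof adapts the classical fact that a $P_0$-matrix whose homogeneous complementarity problem has only the zero solution is a $Q$-matrix [1].

**Lemma 3.3.** *Suppose that $X^*=\{x^*\}$, that the error bound holds, and that $A=\nabla F(x^*)$ is a $P_0$-matrix. If*

$$(A^Tu)_\alpha=0,\qquad u_\beta\ge0,\qquad(A^Tu)_\beta\le0,\qquad u_\gamma=0, \tag{3.8}$$

*then $u=0$.*

*Proof.* For $h\in\mathbb R^n$, consider the system

$$(Ad+h)_\alpha=0,\qquad\max\{d_\beta,(Ad+h)_\beta\}=0,\qquad d_\gamma=0. \tag{3.9}$$

If $d$ solves it with $h=0$, then $x^*+td\in\Omega$ for small $t>0$, and $r(x^*+td)=o(t)$. The error bound forces $d=0$.

Now let $h$ be arbitrary, and replace $A$ in (3.9) by the $P$-matrix $A+tI$, $t>0$. Eliminating $d_\alpha$ leaves a linear complementarity problem with a $P$-matrix, so a solution $d^t$ exists [2]. If $d^t$ were unbounded as $t\downarrow0$, a limit point of $d^t/\|d^t\|$ would be a nonzero solution of (3.9) with $h=0$. Hence $d^t$ has a limit point, and this point solves (3.9).

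Take $h=u$ and let $d$ solve (3.9). By (3.8),

$$0\ge u^T(Ad+u)=(A^Tu)_\beta^Td_\beta+u^Tu\ge u^Tu.\qquad∎$$

### 3.2. Convergence Rate Analysis

We can now prove the main theorem.

**Theorem 3.4.** *Let $F$ be a locally $P_*$-function, suppose that the error bound holds, and let $B$ be a bounded set. There is $C>0$ such that the following hold for all $\rho\in(0,1]$ and all $x\in S^\rho\cap B$.*

*(a) $\operatorname{dist}(x,X^*)\le C\rho^{p/2}$.*

*(b) If $F$ is affine or $X^*$ is a singleton, then $\operatorname{dist}(x,X^*)\le C\rho^{2p/3}$.*

*(c) If (1.1) has a strictly complementary solution, then $\operatorname{dist}(x,X^*)\le C\rho^{p}$.*

*Proof.* Lemma 3.2 applies on $B$ with $R$ and $\kappa$ bounded. For $x\in\Omega$,

$$|\max\{x_i,F_i\}|=\begin{cases}F_i,&F_i>0,\\ \min\{|x_i|,|F_i|\},&F_i\le0.\end{cases}$$

By (3.5), the indices with $F_i>0$ contribute at most $C\varepsilon$ to $r(x)$. Only the indices with $x_i<0$ and $F_i<0$ remain to be estimated.

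*Part (a).* For these indices, $\min\{|x_i|,|F_i|\}\le|x_iF_i|^{1/2}\le C\varepsilon^{1/2}$. Now apply (2.2).

*Part (b), affine case.* Let $J=A$ be constant. Define $z_i=-\mu_i$ for $i\in\mathcal N$ and $z_i=-\mu_i-v_i$ otherwise. Then $w_iz_i\le0$ for all $i$. By (3.1) and (3.3),

$$\|A^Tw-z\|\le C\varepsilon^2 .$$

Choose signs $\sigma_i\in\{-1,1\}$ with $\sigma_iw_i\ge0\ge\sigma_iz_i$, and consider the polyhedral cone

$$Q_\sigma=\{u\mid\sigma_iu_i\ge0,\ \ \sigma_i(A^Tu)_i\le0\ \ \forall\,i\in\mathcal J\}.$$

The vector $w$ violates these inequalities by at most $C\varepsilon^2$. Hoffman's theorem [7] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. There are only finitely many cones $Q_\sigma$, so some $u\in Q_\sigma$ satisfies $\|u-w\|\le C\varepsilon^2$, with $C$ independent of $\sigma$.

All products $u_i(A^Tu)_i$ are nonpositive, so they vanish by Lemma 2.5. Hence $\min\{|w_i|,|z_i|\}\le C\varepsilon^2$ for every $i$. If $x_i<0$ and $F_i<0$, then $z_i=-v_i$, and (3.2) yields

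$$\min\{|x_i|,|F_i|\}^3\le\min\{|w_i|,|v_i|\}\le C\varepsilon^2 .$$

Thus $r(x)\le C\varepsilon^{2/3}$, and (2.2) gives the claim.

*Part (b), case $X^*=\{x^*\}$.* Suppose that the claim fails. Then there is a sequence of pairs $(\rho,x)$, with $x\in S^\rho\cap B$, along which

$$\varepsilon^2/\delta^3\to0,\qquad\text{where }\delta:=\|x-x^*\|.$$

We suppress the sequence index. Since $\delta$ is bounded, $\rho\to0$ and $\varepsilon=o(\delta)$. By (a), $\delta\to0$.

The error bound gives $r(x)\ge\delta/\tau$. As $\|[F(x)]_+\|=o(\delta)$, eventually some index $j$ satisfies $x_j\le-\delta/\tau$ and $F_j\le-\delta/\tau$. Put $W=\|w\|$. By (3.2) and (3.4),

$$(\delta/\tau)^6\le v_jw_j\le C\varepsilon^2W .$$

Consequently,

$$\delta^3=o(W),\qquad\varepsilon^2=o(W). \tag{3.10}$$

Pass to a subsequence with $w/W\to u$, so that $\|u\|=1$. Let $A=\nabla F(x^*)$. By (3.1) and (3.10), $(v+\mu)/W\to-A^Tu$. We check (3.8) in three cases.

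(I) $i\in\alpha$. Here $x_i$ stays away from zero. So $\mu_i=0$, and (3.5) gives $|F_i|\le C\varepsilon$ and $|m_i|\le C$. Thus $|v_i|\le C\varepsilon^2$, and $(A^Tu)_i=0$.

(II) $i\in\beta$. Here $|x_i|+|F_i|\le C\delta$. If $m_i\ge0$, then $v_i,w_i\ge0$ by (3.2). If $m_i<0$, then $s_i<|x_i|$, so $|v_i|+|w_i|\le C\delta^3$. In both cases $v_i,w_i\ge-C\delta^3$. By (3.10), $u_i\ge0$ and $(A^Tu)_i\le0$.

(III) $i\in\gamma$. Here $F_i\to F_i(x^*)<0$ and $x_i\to0$. If $x_i=0$, then $w_i=0$. Otherwise $\mu_i=0$, so $|v_i|\le CW$ by (3.1), and $w_i=(x_i/F_i)v_i=o(W)$. Thus $u_i=0$.

The $P_*$-matrix $A$ is a $P_0$-matrix, so Lemma 3.3 gives $u=0$. This is a contradiction.

*Part (c).* We follow the idea of Mangasarian's error bound for nondegenerate monotone linear problems [10]. Let $\bar x$ be a strictly complementary solution. Then

$$\Delta_i(x,\bar x)=\big(x_iF_i+|\bar x_i|[F_i]_+\big)-|x_i|\,|F_i(\bar x)|-|\bar x_i|[F_i]_- .$$

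By (3.5), the term in parentheses has absolute value at most $C\varepsilon$. Hence $[\Delta_i(x,\bar x)]_+\le C\varepsilon$ for all $i$. Applying (2.1) on $B\cup\{\bar x\}$ gives

$$|x_i|\,|F_i(\bar x)|+|\bar x_i|[F_i]_-\le C\varepsilon .$$

For each $i$, one of $\bar x_i$ and $F_i(\bar x)$ is nonzero. Therefore $\min\{|x_i|,[F_i]_-\}\le C\varepsilon$, so $r(x)\le C\varepsilon$. Again (2.2) gives the claim. ∎

### 3.3. Local Minimizers

Under strong regularity, second-order information separates the roots from all other stationary points. Strict complementarity is not needed.

**Theorem 3.5.** *In addition to the hypotheses of Theorem 3.4, suppose that $F$ is twice continuously differentiable and that $X^*=\{x^*\}$ with $x^*$ strongly regular. Then $\Psi(\cdot,\rho)$ is twice continuously differentiable, and there is $\bar\rho>0$ with the following property. If $\rho\le\bar\rho$ and $x\in B$ is a stationary point of (1.3) that is not a root, then some vector $d$ satisfies*

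$$d_i=0\ \text{ whenever }x_i=0,\qquad d^T\nabla^2\Psi(x,\rho)\,d<0. \tag{3.11}$$

*In particular, for $\rho\le\bar\rho$, every local minimizer $x\in B$ of (1.3) is a root and satisfies $\|x-x^*\|\le C\rho^p$.*

*Proof.* We have

$$f_i^2=x_i^2F_i^2+2\rho^{-1}x_i[F_i]_+^{q+1}+\rho^{-2}[F_i]_+^{2q},$$

which is twice continuously differentiable because $q>1$. With $h=Jd$, differentiation gives

$$\rho^{-2}d^T\nabla^2\Psi\,d=\sum_{i}\Big((F_id_i+c_ih_i)^2+\frac qp\,m_is_ih_i^2+2f_id_ih_i+w_i\,d^T\nabla^2F_i(x)\,d\Big). \tag{3.12}$$

Take any sequence of stationary points $x\in B$ that are not roots, with $\rho\to0$. It suffices to construct $d$ for all sufficiently late terms. By Theorem 3.4, $x\to x^*$. By (3.5), $s_i$ and $m_i$ are bounded. Put

$$K=\{i\mid|c_i|<|m_i|/2\}.$$

From $c_i=m_i+s_i/p$ and $x_i=m_i-s_i$ we obtain

$$i\in K:\qquad m_i<0,\quad\tfrac12|m_i|<s_i/p<\tfrac32|m_i|,\quad x_i<0<F_i; \tag{3.13}$$

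$$i\notin K:\qquad|m_i|\le2|c_i|,\quad s_i\le3p|c_i|,\quad|x_i|\le(2+3p)|c_i|. \tag{3.14}$$

*Step 1: two uniformly invertible matrices.* Define pairs $(\lambda_i,\nu_i)$ with $|\lambda_i|+|\nu_i|=1$ as follows.

- If $i\in K$, take $(0,1)$.
- If $i\notin K$ and $x_i<0$, normalize $(F_i,c_i)$. Here $c_i\ne0$ by (3.14).
- If $x_i=0$, normalize the nonnegative pair $(v_i+\mu_i,w_i)$, or take $(1,0)$ if that pair is zero.

Let $V=\operatorname{diag}(\lambda)+\operatorname{diag}(\nu)J$. Define $V'$ in the same way, but with the pair $(1,0)$ whenever $x_i=0$.

We claim that, for either matrix, every limit point $(\bar\lambda,\bar\nu)$ of the pairs satisfies

$$\bar\lambda_i\bar\nu_i\ge0\quad(i\in\mathcal J),\qquad\bar\lambda_\alpha=0,\qquad\bar\nu_\gamma=0 .$$

A negative product $\lambda_i\nu_i$ can arise only in the second case, with $F_i>0$. There $F_i=\varepsilon s_i^p\le C\varepsilon|c_i|$ by (3.14), so $|\lambda_i|\le C\varepsilon$. For $i\in\alpha\setminus K$, we have $F_i\to0$, while $|c_i|$ stays away from zero by (3.14). For $i\in\gamma$, eventually $F_i$ is negative and stays away from zero. Then $i\notin K$, $c_i=x_i\to0$, and $w_i=0$ whenever $x_i=0$. This proves the claim.

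Let $A=\nabla F(x^*)$. A null vector $z$ of $\operatorname{diag}(\bar\lambda)+\operatorname{diag}(\bar\nu)A$ satisfies $z_\gamma=0$, $(Az)_\alpha=0$ and $z_i(Az)_i\le0$ for $i\in\beta$. Strong regularity forces $z_\beta=0$ and then $z_\alpha=0$. So all limit points of the bounded sequences $V$ and $V'$ are nonsingular, and their inverses eventually exist and are uniformly bounded.

*Step 2: estimates from stationarity.* By construction, there is a vector $\zeta$ with $\nu_i\zeta_i=w_i$ for all $i$ and $\lambda_i\zeta_i=v_i+\mu_i$ for $i\notin K$. Let $v^K$ agree with $v$ on $K$ and vanish elsewhere. Equation (3.1) with $\eta=0$ reads $V^T\zeta=-v^K$. Since $|v_i|\le|v_i+\mu_i|$ by (3.2), Step 1 gives

$$\|v\|+\|w\|\le C\|v^K\|. \tag{3.15}$$

Also, by (3.14),

$$|f_i|^3=f_i^2|F_i|\,|m_i|\le2|v_iw_i|\qquad(i\notin K). \tag{3.16}$$

If $K$ were empty, these two estimates would make $x$ a root. So $K\neq\emptyset$, and we may choose $k\in K$ with

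$$M:=|m_k|=\max_{i\in K}|m_i|,\qquad0<M\le C.$$

For $i\in K$, (3.13) gives $F_i\le C\varepsilon M^p$. Since $p\ge1$, it follows that $F_i=o(M)$ and $f_i=o(M^2)$ for these indices. By (3.15),

$$\|v\|+\|w\|\le C\varepsilon^2M^{2p+1}\le C\varepsilon^2M^3. \tag{3.17}$$

Together with (3.16), this shows that $f_i=o(M^2)$ and $w_i=o(M^2)$ for all $i$.

If $m_i>0$, then $m_i\le s_i$ and $c_i\ge s_i/p$. Hence (3.17) yields

$$(m_is_i)^{(p+2)/2}\le m_is_i^{p+1}\le p\,w_i/\varepsilon\le C\varepsilon M^{2p+1}\le C\varepsilon M^{p+2}.$$

Therefore

$$[m_is_i]_+=o(M^2)\qquad(i\in\mathcal J). \tag{3.18}$$

*Step 3: negative curvature.* Let $d$ solve $V'd=e_k$, where $e_k$ is the $k$-th unit vector. Then $d$ and $h=Jd$ are bounded, $h_k=1$, and $d_i=0$ whenever $x_i=0$.

By Step 2, the last two terms of each summand in (3.12) are $o(M^2)$. For $i\ne k$, the second term is at most $o(M^2)$ by (3.18). For $i\neq k$, the first term is also $o(M^2)$:

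- if $i\in K\setminus\{k\}$, then $h_i=0$ and $F_i=o(M)$;
- if $i\notin K$ and $x_i<0$, then $F_id_i+c_ih_i=0$;
- if $x_i=0$, then $d_i=0$ and $c_i^2=q^2m_is_i=o(M^2)$.

Finally, $F_k=o(M)$, $c_k^2<M^2/4$, and $(q/p)m_ks_k<-M^2/2$ by (3.13). Thus

$$\rho^{-2}d^T\nabla^2\Psi\,d\le-M^2/4+o(M^2),$$

which is eventually negative. This proves (3.11).

For such a vector $d$, the points $x\pm td$ lie in $\Omega$ for small $t$, and $\nabla\Psi^Td=-\rho^2\mu^Td=0$. So $x$ is not a local minimizer. Every local minimizer in $B$ is therefore a root, and Lemma 2.6 and (2.2) give the stated rate. ∎

We now specialize to the hypothesis of [16]. In that setting, a bound on the objective value can replace the restriction to a bounded set.

**Corollary 3.6.** *Let $F$ be a uniform $\xi$-$P$-function, let $x^*$ solve (1.1), and let $B$ be bounded.*

*(a) For all $\rho>0$, every root satisfies $\|x-x^*\|\le C\rho^p$. If $x^*\ne0$, this order is attained as $\rho\to0$.*

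*(b) For $\rho\le1$, every $x\in S^\rho\cap B$ satisfies $\|x-x^*\|\le C\rho^{2p/3}$. The bound is $C\rho^p$ if $x^*$ is strictly complementary.*

*(c) If $F$ is twice continuously differentiable and $\rho$ is sufficiently small, every local minimizer of (1.3) in $B$ is a root.*

*(d) For each $\ell>0$, the sets $\{x\in\Omega\mid\Psi(x,\rho)\le\ell\rho^2\}$, $\rho>0$, lie in one bounded set. If $F$ is also monotone or globally Lipschitz, so do the sets $\{x\in S^\rho\mid\Psi(x,\rho)\le\ell\}$, $0<\rho\le1$.*

*Proof.* Since $\xi=2$ and $\rho x_iF_i\le\mathcal F_i$,

$$a\|x\|^2-\|F(0)\|\,\|x\|\le\max_ix_iF_i(x)\le\rho^{-1}\sqrt{2\Psi(x,\rho)}. \tag{3.19}$$

This proves the first claim in (d). For the second, (3.19) gives $R=\max\{1,\|x\|\}\le C\rho^{-1/2}$. By Proposition 2.4, $F$ is a $P_*$-function on $\mathbb R^n$, so (3.5) holds with one constant and

$$\max_ix_iF_i(x)\le C\rho^pR^{p+1}\le C\rho^{(p-1)/2}\le C .$$

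The left inequality in (3.19) now bounds $x$.

By (3.19), the roots are bounded uniformly in $\rho$. Part (a) therefore follows from Lemma 2.6, (2.2) and Theorem 2.7(b). Parts (b) and (c) follow from Proposition 2.4(a) and Theorems 3.4 and 3.5. ∎

**Remark 3.1.** For a fixed $x^0\in\Omega$, the values $\Psi(x^0,\rho)$ are bounded for $\rho\le1$. If the uniform $\xi$-$P$-function $F$ is monotone or globally Lipschitz, Corollary 3.6 thus covers every point of $S^\rho$ that a descent method reaches from $x^0$, with no boundedness assumption.

## 4. Examples

Roots are stationary points, so Theorem 2.7(b) shows that the exponent $p$ in Theorems 3.4(c) and 3.5 cannot be increased; one may take $F(x)=x+1$ with $n=1$. The two examples below settle the other exponents for every $p\ge1$. Both use exact stationary points.

**Example 4.1** (the exponent $2p/3$ is sharp). Let

$$F(x)=(x_1+x_2+1,\ x_2)^T .$$

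This function is affine and strongly monotone, hence a uniform $2$-$P$-function. The unique solution is $x^*=(-1,0)^T$. For $s\ge0$, put

$$t(s)=\Big(\tfrac12\varepsilon^2s^{2p}\big(s/p+\varepsilon s^p\big)\Big)^{1/3}.$$

The equation $qs+2\varepsilon s^p+t(s)=1$ has a unique solution $s\in(0,1/q)$, and $s\to1/q$ as $\rho\to0$. With $t=t(s)$, let

$$x^\rho=(-qs-\varepsilon s^p,\ -t)^T .$$

At this point $F_1=\varepsilon s^p$, $s_1=s$ and $c_1=-F_1$. Hence $w_1=-v_1=2t^3$ and $v_2=w_2=-t^3$. It follows that

$$\rho^{-2}\nabla\Psi(x^\rho,\rho)=(v_1+w_1,\ v_2+w_1+w_2)^T=0 .$$

So $x^\rho$ is a stationary point. It is not a root, since $f_2=t^2>0$. We have $x^\rho\to x^*$ and

$$\|x^\rho-x^*\|\ge t\sim(2pq^{2p+1})^{-1/3}\rho^{2p/3}.$$

Both cases of Theorem 3.4(b) are therefore sharp, even under the hypothesis of [16].

**Example 4.2** (the exponent $p/2$ is sharp). Write $x=(x',x_3)\in\mathbb R^2\times\mathbb R$, and put

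$$H=p\begin{pmatrix}6&9\\0&5\end{pmatrix},\qquad\bar x'=-\begin{pmatrix}1+\frac7{6p}\\[2pt]1+\frac1{2p}\end{pmatrix},\qquad\theta=\frac1{\sqrt{18}\,p}.$$

Define

$$g(x')=(1,1)^T+H(x'-\bar x'),\qquad F(x)=\begin{pmatrix}x_3^2\,g(x')\\ \theta x_3\end{pmatrix}.$$

Then $X^*=\{x\in\Omega\mid x_3=0\}$. On $\Omega$ we have $\operatorname{dist}(x,X^*)=|x_3|\le r(x)/\theta$, so the error bound holds.

To verify the $P_*$ property, let $x,y$ lie in a bounded set, and assume by symmetry that $|x_3|\ge|y_3|$. The matrix $H$ is positive definite. So there are $a,b>0$, depending only on $p$ and the set, with

$$\begin{aligned}\Delta_1+\Delta_2&=x_3^2(x'-y')^TH(x'-y')+(x_3^2-y_3^2)(x'-y')^Tg(y')\\&\ge a\,x_3^2\|x'-y'\|^2-b\,|x_3|\,|x_3-y_3|\,\|x'-y'\|\ \ge\ -\frac{b^2}{4a\theta}\,\Delta_3 .\end{aligned}$$

A fixed positive combination of the $\Delta_i$ is thus nonnegative on the set, which implies (2.1). Hence $F$ is a locally $P_*$-function.

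At $x^\rho=(\bar x',-\varepsilon^{1/2})$ we have $F_1=F_2=\varepsilon$ and $s_1=s_2=1$. A direct computation gives

$$(v_1,v_2)=-\frac{\varepsilon^2}{6p}(7,3),\qquad(w_1,w_2)=\frac{\varepsilon}{36p^2}(7,-9),\qquad v_3=\theta w_3=\theta^2x_3^3 .$$

Since $H^T(7,-9)^T=6p\,(7,3)^T$, the first two components of $v+J^Tw$ vanish. The third equals

$$2\theta^2x_3^3+2x_3(w_1+w_2)=2x_3\varepsilon\Big(\theta^2-\frac1{18p^2}\Big)=0 .$$

The points $x^\rho$, $0<\rho\le1$, are therefore bounded and stationary, and

$$\operatorname{dist}(x^\rho,X^*)=\rho^{p/2}.$$

This shows that Theorem 3.4(a) is sharp, and that the additional hypotheses in parts (b) and (c) cannot be dropped.
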